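\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,enumitem}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Domains of set-valued evenly convex functions: characterizations and classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The effective domain of an evenly convex set-valued function need not be evenly convex. We determine which subsets of $\R^n$ are such domains when the image space is a separable Banach space $Z$ ordered by a convex cone $K$. The answer depends on just two invariants: the codimension $r$ of the closed linear span of $K$, and whether every element of the bidual of $Z$ is majorized by an element of $Z$. Two image spaces give the same domains for all $n$ exactly when both invariants agree. For large $r$, a set $C$ is a domain if and only if it has a superset $A$ such that every half-open segment from $C$ towards $A$ stays in $C$, where $A$ must be $\sigma$-compact or analytic according to the second invariant. For finite $r$, the same two invariants determine the domains in every locally convex space.
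\end{abstract}

\section{Introduction}
\label{intro}

A set is \emph{evenly convex} (e-convex, for short) when it is the solution set of a system of strict linear inequalities. The notion is due to Fenchel \cite{F1952}. It was developed from the side of linear systems in \cite{GJR2003}, and from the geometric side by Klee, Maluta and Zanco \cite{KMZ2007}, who studied sections and projections of these sets. Extended real-valued functions with an e-convex epigraph were investigated in \cite{RVP2011} and \cite{MLVP2011}.

Working in the framework of Hamel \cite{H2009}, Fajardo \cite{F2025} carried this theory over to set-valued functions $f:X\to\mathcal P(Z)$, where $Z$ is ordered by a convex cone $K$. Such a function is $K$-e-convex when its $K$-epigraph is e-convex. She points out that its effective domain may fail to be e-convex, and her affine minorants are accordingly built on the e-convex hull of the domain. This raises a question which, as far as we know, has not been considered: \emph{which sets are domains of $K$-e-convex functions, and how does the answer depend on $Z$ and $K$?}

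In this paper we answer it for $X=\R^n$ and every separable Banach space $Z$. Only two features of $(Z,K)$ matter. The first is the codimension $r$ of the closed linear span of $K$. The second is whether $Z$ majorizes its bidual, in which case we call $Z$ $K$-reflexive. For finite $r$, the domains are the projections of the sets $S\cap H\subseteq\R^{n}\times\R^r$, where $H$ is e-convex and $S$ is convex and $\sigma$-compact (if $Z$ is $K$-reflexive) or convex and analytic (if it is not). A version of this statement holds for every locally convex space $X$. For $n(n+1)/2\le r\le\infty$, it can be replaced by a condition on segments in $\R^n$. We also prove that the two invariants can be recovered from the domains; in particular, each additional unit of codimension creates new domains. To illustrate the second invariant, $C[0,1]$ with its usual order produces only the domains of scalar e-convex functions, whereas $c_0$ produces every nonempty convex subset of the plane.

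The closest earlier result is the characterization of scalar e-convex functions on $\R^n$ through lower semicontinuity, by Rodr\'iguez and Vicente-P\'erez \cite{RVP2011}. It corresponds to the lowest level of our classification. That projections may destroy even convexity is known (see \cite{KMZ2007} and \cite[Example 2.4]{RVP2011}), but we know of no description of the sets obtained in this way; Corollary \ref{cor:images} gives one. Several of our tools adapt classical ideas. Lemma \ref{lem:J} is an order version of the $\ell_1^+$-sequences which detect nonreflexivity \cite{S1962}, and nonreflexivity was used to produce non-Borel sets, in another problem, by Kaufman \cite{K1991}. The descriptive theory of convex sets goes back to \cite{P1973} and \cite{H1974}. Theorem \ref{th:segment} uses the familiar Veronese lifting, and Lemma \ref{lem:chain} is in the spirit of the lower bounds on lifts derived from chains of faces (see \cite{FGPST2022}).

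Section \ref{sec2} fixes the notation and introduces the two invariants. Section \ref{sec3} characterizes the domains in a locally convex space. Section \ref{sec4} makes this characterization explicit in $\R^n$, infinite codimension included. Section \ref{sec5} contains the classification of the image spaces.

\section{Preliminaries}
\label{sec2}

Throughout, $X$ and $Y$ are real separated locally convex spaces, $Z$ is a real separable Banach space, and $K\subset Z$ is a convex cone containing $0$ whose closure is not a linear subspace. Any closed pointed cone $K\ne\{0\}$ is admissible. Duality products are denoted by $\la\cdot,\cdot\ra$, and the projection of a product onto its factor $X$ by $\pi_X$. We write $[x,y[\;:=\{(1-t)x+ty:0\le t<1\}$, and $\ell_1^+$ stands for the positive cone of $\ell_1$. We put
$$K^*:=\{z^*\in Z^*:\la k,z^*\ra\le0\text{ for all }k\in K\},\qquad K^\perp:=K^*\cap(-K^*).$$
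Our assumption on $K$ implies that $K^*\neq\{0\}$.

A set is \emph{e-convex} if it has the form $\{x:a_t(x)>0\text{ for all }t\in I\}$, where the $a_t$ are continuous affine functions and $I$ is arbitrary. Closed convex sets are e-convex, and so are intersections of e-convex sets. A \emph{face} of a convex set $D$ is a convex subset $F$ which contains both endpoints of every segment of $D$ whose relative interior meets $F$. A subset of $\R^d$ is \emph{analytic} if it is empty or a continuous image of a Polish space, which can always be taken to be $\N^\N$ (see \cite{K1995}).

For $f:X\to\mathcal P(Z)$ we set $f_K(x):=f(x)+K$ and
$$\dom f:=\{x:f(x)\ne\emptyset\},\qquad \epi_Kf:=\{(x,z):z\in f_K(x)\}.$$
The function $f_K$ is \emph{proper} if its domain is nonempty and none of its values equals $Z$.

\begin{definition}\cite{F2025}
A function $f:X\to\mathcal P(Z)$ is \emph{$K$-convex}, \emph{$K$-closed} or \emph{$K$-e-convex} when $\epi_Kf$ is convex, closed or e-convex, respectively.
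\end{definition}

Our object of study is the family
$$\D(X;Z,K):=\{\dom f:\ f:X\to\mathcal P(Z)\text{ is $K$-e-convex and }\dom f\ne\emptyset\}.$$

\begin{remark}\label{rem:stable}
Call $E\subseteq X\times Z$ \emph{$K$-stable} if $E+(\{0\}\times K)=E$. The $K$-epigraphs are exactly the $K$-stable sets, and $\dom f=\pi_X(\epi_Kf)$. If $\la x,x^*\ra+\la z,z^*\ra$ is bounded above on a nonempty $K$-stable set, then $z^*\in K^*$.
\end{remark}

\begin{definition}\label{def:inv}
We say that $Z$ is \emph{$K$-reflexive} if for every $z^{**}\in Z^{**}$ there is $z\in Z$ such that
\begin{equation}\label{eq:major}
\la z,z^*\ra\le\la z^*,z^{**}\ra\quad\text{for all }z^*\in K^*.
\end{equation}
The two invariants of the pair $(Z,K)$ are
$$r(Z,K):=\dim K^\perp\in\{0,1,\dots,\infty\},\qquad
\kappa(Z,K):=\begin{cases}0&\text{if $Z$ is $K$-reflexive,}\\1&\text{otherwise.}\end{cases}$$
We write $r$ and $\kappa$ when the pair is understood.
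\end{definition}

Since $K^*$ is the negative polar cone, (\ref{eq:major}) says that $z$ majorizes $z^{**}$.

\begin{example}\label{ex:inv}
A reflexive space is $K$-reflexive for every $K$. If $\inte K\ne\emptyset$, then $r=\kappa=0$. Indeed, $K$ contains a ball of radius one, whose centre $e$ satisfies $\la e,z^*\ra\le-\|z^*\|$ on $K^*$, and $z=\|z^{**}\|e$ verifies (\ref{eq:major}).

With their usual cones, $c_0$ and $\ell_1$ have $r=0$ and $\kappa=1$. No element of $c_0$ majorizes $(1,1,\dots)$, and a majorant $z\in\ell_1$ of a weak$^*$ cluster point in $\ell_1^{**}$ of the unit vectors would satisfy $\sum_{j\ge m}z_j\ge1$ for all $m$.

Finally, let $W$ be a separable Hilbert space. The polar of $\{0\}\times K$ in $W\times Z$ is $W^*\times K^*$. Hence, passing from $(Z,K)$ to $(W\times Z,\{0\}\times K)$ adds $\dim W$ to $r$ and leaves $\kappa$ unchanged. In particular, all values of $(r,\kappa)$ occur.
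\end{example}

\begin{lemma}\label{lem:k0}
There is $k_0\in\cl K$ such that $\la k_0,z^*\ra<0$ for all $z^*\in K^*\setminus K^\perp$.
\end{lemma}
\begin{proof}
Take a dense sequence $(k_j)_{j\geq1}$ in $K$ and $k_0:=\sum_{j\ge1}2^{-j}k_j/(1+\|k_j\|)$. If $z^*\in K^*$ vanishes at $k_0$, it vanishes at every $k_j$, and so on $K$.\qed
\end{proof}

The domains will be described by means of the following families, which do not involve $Z$ or $K$.

\begin{definition}
Let $\Gamma_0(Y)$ be the family of the sets $\dom g=\{y:g(y)<+\infty\}$, with $g:Y\to[0,+\infty]$ convex and lower semicontinuous. Let $\Gamma_1(Y)$ be the family of the projections onto $Y$ of closed convex subsets of $Y\times\ell_1^+$. For $i\in\{0,1\}$ and an integer $s\ge0$, let $\LL_{i,s}(X)$ consist of all the nonempty sets
$$\pi_X(S\cap H),\qquad S\in\Gamma_i(X\times\R^s),\quad H\subseteq X\times\R^s\text{ e-convex}.$$
\end{definition}

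The set $\{(y,\lambda)\in Y\times\ell_1^+:g(y)\le\lambda_1\}$ shows that $\Gamma_0(Y)\subseteq\Gamma_1(Y)$. Thus $\LL_{i,s}(X)$ increases with $i$. It also increases with $s$, as is seen by replacing $S$ and $H$ with $S\times\R$ and $H\times\R$.

\section{Characterizing the domains of $K$-e-convex functions}
\label{sec3}

We first treat $K$-closed $K$-convex functions, for which only $\kappa$ matters. The next lemma extracts what we need from the failure of $K$-reflexivity.

\begin{lemma}\label{lem:J}
If $Z$ is not $K$-reflexive, there is a bounded linear operator $J:\ell_1\to Z$ with the following properties:
\begin{enumerate}[label=(\alph*)]
\item $J(\ell_1^+)+K$ lies in a closed half-space of $Z$.
\item If $(\lambda^p,k^p)$ is a net in $\ell_1^+\times K$ and $J\lambda^p+k^p$ converges in $Z$, then $(\lambda^p)$ has a norm convergent subnet.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z^{**}$ have no majorant in $Z$. Then the open sets $\{z:\la z,\xi\ra<\la\xi,z^{**}\ra\}$, with $\xi\in-K^*$, cover $Z$. Since $Z$ is Lindel\"of, there are $\xi_1,\xi_2,\ldots\in-K^*$ such that
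\begin{equation}\label{eq:cover}
Z=\bigcup_{m\ge1}\{z:\la z,\xi_m\ra<c_m\},\qquad c_m:=\la\xi_m,z^{**}\ra.
\end{equation}
We may assume that $0$ belongs to the first set, that is, $c_1>0$. Goldstine's theorem provides $z_j\in Z$, $j\geq1$, with $\|z_j\|\le\|z^{**}\|$ and
$$|\la z_j,\xi_m\ra-c_m|\le\frac{c_1}{2j}\quad\text{for }1\le m\le j.$$
Define $J\lambda:=\sum_j\lambda_jz_j$. For $\lambda\in\ell_1^+$ and $k\in K$ we have
\begin{equation}\label{eq:coercive}
\la J\lambda+k,\xi_1\ra\ge\tfrac12c_1\|\lambda\|,
\end{equation}
which proves (a).

Suppose now that $J\lambda^p+k^p\to z$. By (\ref{eq:coercive}), the net $(\lambda^p)$ is eventually bounded. After passing to a subnet, $\lambda^p\to\lambda\in\ell_1^+$ in $\sigma(\ell_1,c_0)$ and $\|\lambda^p\|\to\|\lambda\|+\delta$ for some $\delta\ge0$. For each $m$ the sequence $(\la z_j,\xi_m\ra-c_m)_j$ tends to zero, so
$$\la J\lambda^p,\xi_m\ra=\sum_j\lambda_j^p(\la z_j,\xi_m\ra-c_m)+c_m\|\lambda^p\|\longrightarrow\la J\lambda,\xi_m\ra+\delta c_m.$$
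As $\la k^p,\xi_m\ra\ge0$, we obtain $\la z-J\lambda,\xi_m\ra\ge\delta c_m$ for all $m$. If $\delta>0$, the point $(z-J\lambda)/\delta$ contradicts (\ref{eq:cover}). Hence $\delta=0$, and
$$\|\lambda^p-\lambda\|=\|\lambda^p\|-\|\lambda\|+2\sum_j\max\{\lambda_j-\lambda_j^p,0\}\longrightarrow0,$$
because each term of the last series tends to zero and the $j$th term is at most $\lambda_j$.\qed
\end{proof}

\begin{theorem}\label{th:closed}
For a nonempty set $S\subseteq Y$, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $S=\dom f$ for some $K$-closed $K$-convex function $f:Y\to\mathcal P(Z)$.
\item $S\in\Gamma_\kappa(Y)$.
\end{enumerate}
In that case $f$ can be chosen with $f_K$ proper.
\end{theorem}
\begin{proof}
$(i)\Rightarrow(ii)$ Let $G:=\epi_Kf$, and assume first that $\kappa=0$. By Remark \ref{rem:stable}, $G$ is defined by inequalities $\la y,y_t^*\ra+\la z,z_t^*\ra\le\alpha_t$ with $z_t^*\in K^*$. The same inequalities define a convex set $\widehat G\subseteq Y\times Z^{**}$, which is closed when $Z^{**}$ carries the weak$^*$ topology. By (\ref{eq:major}), $\pi_Y(\widehat G)=\pi_Y(G)=S$. Therefore
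$$g(y):=\inf\{\|z^{**}\|:(y,z^{**})\in\widehat G\}$$
is a nonnegative convex function with domain $S$. Closed balls of $Z^{**}$ are weak$^*$ compact, so the infimum is attained for $y\in S$. Consequently $\{g\le c\}$ is the projection of the closed set $\widehat G\cap(Y\times\{\|z^{**}\|\le c\})$ along a compact factor, and it is closed. Thus $S\in\Gamma_0(Y)$.

Assume that $\kappa=1$. Take a dense sequence $(u_j)$ in the unit ball of $Z$, and let $Q\lambda:=\sum_j\lambda_ju_j$. Given $\|z\|\le1$, one can choose $j_0,j_1,\dots$ inductively so that $\|z-\sum_{m=0}^M2^{-m}u_{j_m}\|\le2^{-M-1}$ for all $M$. Hence $Q(\ell_1^+)=Z$, and $S$ is the projection of the closed convex set $\{(y,\lambda)\in Y\times\ell_1^+:(y,Q\lambda)\in G\}$.

$(ii)\Rightarrow(i)$ If $\kappa=0$ and $S=\dom g$, pick $z^*\in K^*\setminus\{0\}$ and let $f(y):=\{z:g(y)+\la z,z^*\ra\le0\}$. This function has all the required properties.

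If $\kappa=1$, write $S=\pi_Y(G_0)$ with $G_0\subseteq Y\times\ell_1^+$ closed and convex. With $J$ as in Lemma \ref{lem:J}, the set
$$G:=\cl\{(y,J\lambda+k):(y,\lambda)\in G_0,\ k\in K\}$$
is closed, convex and $K$-stable, and $S\subseteq\pi_Y(G)$. Conversely, let $(y,z)$ be the limit of a net $(y^p,J\lambda^p+k^p)$, with $(y^p,\lambda^p)\in G_0$ and $k^p\in K$. By (b), a subnet of $(\lambda^p)$ converges in norm to some $\lambda$. Then $(y,\lambda)\in G_0$, and $y\in S$. So $G$ is the $K$-epigraph of a function $f$ with domain $S$, and $f_K$ is proper by (a).\qed
\end{proof}

Strict inequalities bring in the invariant $r$. The reason is that only those whose $Z$-part annihilates $K$ can remove a point from the domain of the closure.

\begin{proposition}\label{prop:suff}
Let $s\le r$ be a nonnegative integer. Every $C\in\LL_{\kappa,s}(X)$ is the domain of a $K$-e-convex function $f:X\to\mathcal P(Z)$ with $f_K$ proper.
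\end{proposition}
\begin{proof}
Let $Z_0$ be the common kernel of $s$ linearly independent elements of $K^\perp$. Then $K\subset Z_0$, and we may identify $(Z,K)$ with $(\R^s\times Z_0,\{0\}\times K)$. By Example \ref{ex:inv}, $\kappa(Z_0,K)=\kappa$.

Write $C=\pi_X(S\cap H)$ with $S\in\Gamma_\kappa(X\times\R^s)$ and $H$ e-convex. Theorem \ref{th:closed}, applied to $(Z_0,K)$, gives a closed convex $K$-stable set $G\subseteq(X\times\R^s)\times Z_0$ which projects onto $S$ and has no fibre equal to $Z_0$. The set $G\cap(H\times Z_0)\subseteq X\times Z$ is e-convex and $K$-stable. Its projection onto $X$ is $C$, and none of its fibres equals $Z$.\qed
\end{proof}

\begin{theorem}\label{th:finite}
If $r<\infty$, then $\D(X;Z,K)=\LL_{\kappa,r}(X)$.
\end{theorem}
\begin{proof}
One inclusion is Proposition \ref{prop:suff}. For the other, let $f$ be $K$-e-convex with nonempty domain, and write
$$\epi_Kf=\{(x,z):\la x,x_t^*\ra+\la z,z_t^*\ra<\alpha_t\text{ for all }t\in I\},$$
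where $z_t^*\in K^*$ by Remark \ref{rem:stable}. Let $G$ be defined by the corresponding weak inequalities. Let $q:Z\to\R^r$ be a linear map whose components form a basis of $K^\perp$. For $t\in I_0:=\{t\in I:z_t^*\in K^\perp\}$ there is $v_t\in\R^r$ with $\la z,z_t^*\ra=\la qz,v_t\ra$ for all $z$. Put
\begin{align*}
S&:=\{(x,qz):(x,z)\in G\},\\
H&:=\{(x,w):\la x,x_t^*\ra+\la w,v_t\ra<\alpha_t\text{ for all }t\in I_0\}.
\end{align*}
The set $H$ is e-convex. The set $\{(x,qz,z):(x,z)\in G\}$ is closed, convex and $K$-stable in $(X\times\R^r)\times Z$, so $S\in\Gamma_\kappa(X\times\R^r)$ by Theorem \ref{th:closed}.

Clearly $\dom f\subseteq\pi_X(S\cap H)$. Conversely, let $(x,z)\in G$ with $(x,qz)\in H$, and take $k_0$ from Lemma \ref{lem:k0}. The point $(x,z+k_0)$ satisfies the strict inequalities with $t\in I_0$, because $\la k_0,z_t^*\ra=0$. It satisfies the remaining ones because $\la k_0,z_t^*\ra<0$. Hence $x\in\dom f$.\qed
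\end{proof}

\begin{corollary}\label{cor:scalar}
If $r=\kappa=0$, and in particular if $\inte K\ne\emptyset$, then $\D(X;Z,K)$ is the family of the nonempty domains of extended real-valued e-convex functions on $X$.
\end{corollary}
\begin{proof}
The latter domains belong to $\D(X;\R,\R_+)=\LL_{0,0}(X)=\D(X;Z,K)$. Conversely, a member $(\dom g)\cap H$ of $\LL_{0,0}(X)$ is the domain of the function whose epigraph is the e-convex set $(\epi g)\cap(H\times\R)$.\qed
\end{proof}

\section{Describing the domains in Euclidean spaces}
\label{sec4}

Let us say that a subset of $\R^d$ is \emph{of type $0$} if it is $\sigma$-compact, and \emph{of type $1$} if it is analytic. Each type is preserved by continuous images, finite products and intersections with closed sets. By Carath\'eodory's theorem, it is then also preserved by convex hulls. We will need the following classical fact \cite{RW1958}.

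\begin{lemma}\label{lem:bary}
If an integrable random vector $V$ takes all its values in a convex set $S\subseteq\R^d$, then its mean $b$ belongs to $S$.
\end{lemma}
\begin{proof}
We use induction on $\dim S$, the case $\dim S=0$ being trivial. Note that $b\in\aff S$. If $b\notin S$, there is an affine function $a$, nonconstant on $\aff S$, with $a(b)=0$ and $a\ge0$ on $S$. Then $a(V)=0$ almost surely. After discarding a null set, the induction hypothesis applies to $S\cap\{a=0\}$ and gives $b\in S$, a contradiction.\qed
\end{proof}

No novelty is claimed for the case $i=0$ of the next proposition; see \cite{E2013} for closed convex functions on $F_\sigma$ domains.

\begin{proposition}\label{prop:types}
For $i\in\{0,1\}$, $\Gamma_i(\R^d)$ is the family of the convex subsets of $\R^d$ of type $i$.
\end{proposition}
\begin{proof}
The members of $\Gamma_i(\R^d)$ are evidently convex and of type $i$. Let $S$ be a nonempty convex set of type $i$.

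\emph{Case $i=0$.} Write $S=\bigcup_{j\ge1}S_j$ with each $S_j$ nonempty, compact and convex, and let $t_j:=j(1+\max_{x\in S_j}\|x\|)$. Let $E$ be the set of all the pairs $(\sum_j\lambda_jx_j,t)\in\R^d\times\R$ with
$$x_j\in S_j,\qquad\lambda_j\ge0,\qquad\sum_j\lambda_j=1,\qquad\sum_j\lambda_jt_j\le t.$$
These conditions imply
\begin{equation}\label{eq:tail}
\sum_{j\ge m}\lambda_j(1+\|x_j\|)\le t/m\quad\text{for all }m.
\end{equation}
The set $E$ is convex because the $S_j$ are. Given a convergent sequence in $E$, pass to a subsequence along which every $\lambda_j$ and every $x_j$ converge. By (\ref{eq:tail}) we may pass to the limit in $\sum_j\lambda_j$ and $\sum_j\lambda_jx_j$, and Fatou's lemma preserves the inequality involving $t$. So $E$ is closed. It is therefore the epigraph of a nonnegative lower semicontinuous convex function, whose domain is $S$ by Lemma \ref{lem:bary}.

\emph{Case $i=1$.} Let $h:\N^\N\to S$ be a continuous surjection, and fix a complete metric on $\N^\N$. Denote by $\Sigma$ the countable set of the nonempty finite sequences in $\N$, by $|u|$ the length of $u$, and by $uj$ its extension by $j\in\N$. Starting from $P_\emptyset:=\N^\N$, continuity and the Lindel\"of property allow us to choose nonempty closed sets $P_u$, possibly with repetitions, such that $P_u=\bigcup_jP_{uj}$ for all $u\in\Sigma\cup\{\emptyset\}$ and
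$$\diam P_u\le2^{-|u|},\qquad\diam h(P_u)\le2^{-|u|}\qquad(u\in\Sigma).$$
Pick $x_u\in h(P_u)$. For $\sigma\in\N^\N$, with initial segments $\sigma|m$, the sets $P_{\sigma|m}$ shrink to a point, and every point arises in this way. Hence $V(\sigma):=\lim_mx_{\sigma|m}$ defines a Borel map of $\N^\N$ onto $S$.

For $|u|=1$ put $y_u:=x_u$ and $w_u:=1+\|x_u\|$. For $u\in\Sigma$ and $j\in\N$ put $y_{uj}:=x_{uj}-x_u$ and $w_{uj}:=2^{-|u|}$. Then $\|y_u\|\le w_u$ for all $u\in\Sigma$, and $V(\sigma)=\sum_my_{\sigma|m}$. So
$$A\lambda:=\sum_{u\in\Sigma}\frac{\lambda_u}{w_u}\,y_u$$
is a bounded linear map from $\ell_1(\Sigma)$ to $\R^d$. Let $\Lambda$ be the set of all $\lambda\in\ell_1^+(\Sigma)$ satisfying
\begin{equation}\label{eq:flow}
\sum_{|u|=1}\frac{\lambda_u}{w_u}=1,\qquad\sum_j\frac{\lambda_{uj}}{w_{uj}}=\frac{\lambda_u}{w_u}\quad(u\in\Sigma).
\end{equation}
Each of these equations has bounded coefficients, so $\Lambda$ is closed and convex. It suffices to show that $A(\Lambda)=S$, for then $S$ is the projection of the closed convex set $\{(A\lambda,\lambda):\lambda\in\Lambda\}$.

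Given $\sigma$, let $\lambda_u:=w_u$ if $u$ is an initial segment of $\sigma$, and $\lambda_u:=0$ otherwise. Then $\lambda\in\Lambda$ and $A\lambda=V(\sigma)$. Conversely, let $\lambda\in\Lambda$. By (\ref{eq:flow}) and Kolmogorov's extension theorem, some Borel probability $\mu$ on $\N^\N$ gives mass $\lambda_u/w_u$ to the set of the extensions of $u$, for every $u$. Since $\int\sum_m\|y_{\sigma|m}\|\,d\mu(\sigma)\le\|\lambda\|$, the map $V$ is integrable and $A\lambda=\int V\,d\mu$. This point lies in $S$ by Lemma \ref{lem:bary}.\qed
\end{proof}

\begin{remark}
The proof of Theorem \ref{th:closed} uses only that $K^*\ne\{0\}$, so it also applies to $K=\{0\}$. Thus, for every nonreflexive separable Banach space $Z$, the projections onto $\R^d$ of the closed convex subsets of $\R^d\times Z$ are exactly the analytic convex sets.
\end{remark}

We now look for a description without auxiliary variables. It is well known, and immediate from the definition, that an e-convex set $E$ satisfies
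\begin{equation}\label{eq:fenchel}
[x,y[\;\subseteq E\quad\text{for all }x\in E,\ y\in\cl E.
\end{equation}
The following set measures how much of this property a given set retains.

\begin{definition}
For a nonempty set $C\subseteq\R^n$, let
$$C^\sharp:=\{y\in\R^n:[x,y[\;\subseteq C\text{ for all }x\in C\}.$$
\end{definition}

\begin{remark}\label{rem:sharp}
We have $C\subseteq C^\sharp$ exactly when $C$ is convex. The set $C^\sharp$ is always convex. Indeed, let $x\in C$ and $y,y'\in C^\sharp$, and let $\alpha>0$ and $\beta,\gamma\ge0$ have sum one. Then $x':=(\alpha x+\beta y)/(\alpha+\beta)\in C$, and hence $\alpha x+\beta y+\gamma y'\in[x',y'[\;\subseteq C$.
\end{remark}

\begin{lemma}\label{lem:remove}
Let $D\subseteq\R^n$ be a convex set of type $i$, let $(F_t)_{t\in I}$ be faces of $D$ which do not cover $D$, and let $\varphi:\R^n\to\R^s$ be continuous. Assume that for each $t$ there is an affine function $a_t$ on $\R^n\times\R^s$ such that $a_t(x,\varphi(x))$ is zero on $F_t$ and positive on $D\setminus F_t$. Then $D\setminus\bigcup_tF_t\in\LL_{i,s}(\R^n)$.
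\end{lemma}
\begin{proof}
The set $S:=\conv\{(x,\varphi(x)):x\in D\}$ belongs to $\Gamma_i(\R^{n+s})$ by Proposition \ref{prop:types}, and it projects onto $D$. Let $H:=\{a_t>0\text{ for all }t\in I\}$. If $x\in D\setminus\bigcup_tF_t$, then $(x,\varphi(x))\in S\cap H$. Now let $x\in F_t$ and $(x,w)\in S$. Write $(x,w)$ as a convex combination, with positive coefficients, of points $(x_j,\varphi(x_j))$ with $x_j\in D$. Since $F_t$ is a face, every $x_j$ lies in $F_t$. Thus $a_t(x,w)=0$ and $(x,w)\notin H$.\qed
\end{proof}

\begin{theorem}\label{th:segment}
Let $N:=n(n+1)/2$ and assume that $N\le r\le\infty$. For a nonempty set $C\subseteq\R^n$, the following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $C\in\D(\R^n;Z,K)$.
\item There is a set $A$ of type $\kappa$ such that $C\subseteq A\subseteq C^\sharp$.
\item $C\in\LL_{\kappa,N}(\R^n)$.
\end{enumerate}
The implication $(i)\Rightarrow(ii)$ holds for every value of $r$.
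\end{theorem}
\begin{proof}
$(i)\Rightarrow(ii)$ Let $C=\pi_{\R^n}(E)$ with $E$ e-convex and $K$-stable, and put $A:=\pi_{\R^n}(\cl E)$. This set is of type $\kappa$ by Theorem \ref{th:closed} and Proposition \ref{prop:types}. Projecting (\ref{eq:fenchel}) gives $A\subseteq C^\sharp$.

$(ii)\Rightarrow(iii)$ The set $D:=\conv A$ is of type $\kappa$, and $C\subseteq D\subseteq C^\sharp$ by Remark \ref{rem:sharp}. Every $y\in D\setminus C$ lies in the relative interior of a face $F_y$ of $D$ \cite[Theorem 18.2]{R1970}. For each $x\in\aff F_y$ there is $\varepsilon>0$ such that $y':=y+\varepsilon(y-x)\in F_y$, and $y$ is a convex combination of $x$ and $y'$ with positive coefficients. This has two consequences. First, $D\cap\aff F_y=F_y$, since $F_y$ is a face. Second, $F_y\cap C=\emptyset$, since $x\in C$ and $y'\in C^\sharp$ would give $y\in C$. Therefore
$$C=D\setminus\bigcup_{y\in D\setminus C}F_y.$$
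The quadratic polynomial $\dist(x,\aff F_y)^2$ is zero on $F_y$ and positive on $D\setminus F_y$. So Lemma \ref{lem:remove} applies with $\varphi(x):=(x_jx_k)_{1\le j\le k\le n}\in\R^N$.

$(iii)\Rightarrow(i)$ This is Proposition \ref{prop:suff}.\qed
\end{proof}

Theorems \ref{th:finite} and \ref{th:segment} together give, for every pair $(Z,K)$,
\begin{equation}\label{eq:all}
\D(\R^n;Z,K)=\LL_{\kappa,\,\min\{r,\,n(n+1)/2\}}(\R^n).
\end{equation}

\begin{corollary}\label{cor:images}
A nonempty set $C\subseteq\R^n$ is a linear image of an e-convex subset of some Euclidean space if and only if $C\subseteq A\subseteq C^\sharp$ for some $\sigma$-compact set $A$.
\end{corollary}
\begin{proof}
If $C$ is the image of $E$, let $A$ be the image of $\cl E$ and use (\ref{eq:fenchel}). For the converse, apply Theorem \ref{th:segment} with $Z=\R^{N+1}$ and $K$ a ray.\qed
\end{proof}

This condition can fail in the plane, even for a Borel set.

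\begin{example}\label{ex:cantor}
Let $P\subset[0,1]$ be the Cantor set. Let $Q$ and $M$ be the sets of the endpoints and of the midpoints, respectively, of the bounded components of $\R\setminus P$. Extend the Cantor function by constants to a continuous function on $\R$, let $g$ be a primitive of it, and put $p(t):=(t,g(t))$. Then $g$ is convex and differentiable, and the maximal nondegenerate intervals on which it is affine are the closures of the components of $\R\setminus P$. Each of them contains exactly one point of $(P\setminus Q)\cup M$. Hence the Borel set
$$C:=\{(t,u):u>g(t)\}\cup p\big((P\setminus Q)\cup M\big)$$
is convex. If $t\in Q$ and $m$ is the midpoint of the adjacent component, then $[p(m),p(t)[\;\not\subseteq C$, so $p(t)\notin C^\sharp$. Therefore $C\subseteq A\subseteq C^\sharp$ forces $P\cap p^{-1}(A)=P\setminus Q$. By Baire's theorem this set is not $\sigma$-compact, because $Q$ is countable and dense in the perfect set $P$. It follows that $C\notin\D(\R^2;Z,K)$ whenever $Z$ is $K$-reflexive.
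\end{example}

\begin{corollary}\label{cor:plane}
Every nonempty convex subset of $\R^2$ belongs to $\D(\R^2;Z,K)$ if and only if $Z$ is not $K$-reflexive.
\end{corollary}
\begin{proof}
In view of Example \ref{ex:cantor} and Proposition \ref{prop:suff}, it is enough to show that every nonempty convex set $C\subseteq\R^2$ belongs to $\LL_{1,0}(\R^2)$. If $\inte C=\emptyset$, then $C$ is an interval, hence analytic, and Proposition \ref{prop:types} applies.

Otherwise, let $U$ be the union of the nondegenerate segments contained in $\bd C$. It is a union of countably many closed intervals, each of which meets $C$ in a convex set. So
$$D:=C\cup(\bd C\setminus U)=\inte C\cup(C\cap U)\cup(\bd C\setminus U)$$
is a Borel set. It is convex, since the open segment joining a point of $\bd C\setminus U$ to any other point of $\cl C$ lies in $\inte C$. A supporting line at a point $y\in D\setminus C$ meets $D$ only at $y$. Now Lemma \ref{lem:remove} applies, with $s=0$, to the faces $\{y\}$.\qed
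\end{proof}

\begin{example}
In $\R^3$ there is a convex set which is a domain for no pair $(Z,K)$. Let $B$ be the closed unit disc, $\mathbb S$ the unit circle, and $W\subset\mathbb S$ a nonanalytic set. The set
$$C:=(\inte B\times\R)\cup(W\times\{1\})\cup((\mathbb S\setminus W)\times\{0\})$$
is convex, and both $C$ and $C^\sharp$ meet $\mathbb S\times\{1\}$ in $W\times\{1\}$. So no analytic set lies between them.
\end{example}

\section{Classifying the image spaces}
\label{sec5}

By (\ref{eq:all}), the families $\LL_{i,s}(\R^n)$ stop growing with $s$ once $s$ is large compared with $n$. We now show that no value of $s$ is sufficient for all $n$.

Fix an integer $s\ge1$ and let $e_1,\dots,e_{2s}$ be the canonical basis of $\R^{2s}$. Let $L$ be the lexicographic cone formed by $0$ and the vectors whose last nonzero coordinate is positive. It is convex and $\sigma$-compact. For $0\le j\le s$ put
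$$U_j:=\{u\in\R^{2s}:u_k=0\text{ for all }k>2j\},\qquad F_j:=L\cap U_j.$$
Then $\{0\}=F_0\subset F_1\subset\dots\subset F_s=L$ and $\aff F_j=U_j$. Each $F_j$ is a face of $L$, because last nonzero coordinates cannot cancel in a positive combination of elements of $L$.

\begin{lemma}\label{lem:chain}
Let $T\subseteq\R^{2s}\times\R^{s-1}$ be a convex set whose projection onto $\R^{2s}$ is $L$. Then there exist $j\in\{0,\dots,s-1\}$ and $(\bar u,\bar w)\in T$, with $\bar u\in F_j$, having the following property: every affine function which is nonnegative on $T$ and vanishes at $(\bar u,\bar w)$ vanishes at all the points of $T$ of the form $(e_{2j+1},w)$.
\end{lemma}
\begin{proof}
For $0\le j\le s$ let $T_j:=T\cap(F_j\times\R^{s-1})$ and $A_j:=\aff T_j$. The affine space $A_j$ projects onto $U_j$, and its fibres are translates of
$$N_j:=\{w\in\R^{s-1}:(0,w)\in A_j-A_j\}.$$
The $s+1$ subspaces $N_0\subseteq\dots\subseteq N_s$ of $\R^{s-1}$ cannot all be different. Choose $j<s$ with $N_j=N_{j+1}$, and take $(\bar u,\bar w)\in\ri T_j$.

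Let $a$ be affine, with $a\ge0$ on $T$ and $a(\bar u,\bar w)=0$. Then $a$ vanishes on $T_j$, hence on $A_j$. So its linear part vanishes on $\{0\}\times N_j=\{0\}\times N_{j+1}$. Consequently there is an affine function $b$ on $U_{j+1}$ such that
$$a(u,w)=b(u)\quad\text{for all }(u,w)\in A_{j+1}.$$
Since $0\in F_j$, the function $b$ is linear. It is nonnegative on $F_{j+1}$, and therefore on $\cl F_{j+1}=\{u\in U_{j+1}:u_{2j+2}\ge0\}$. This set contains $\pm e_{2j+1}$, so $b(e_{2j+1})=0$. As every point $(e_{2j+1},w)\in T$ lies in $A_{j+1}$, the lemma follows.\qed
\end{proof}

The face found in the lemma depends on $T$. To obtain one set which defeats every $T$, we place a copy of $L$ over each point of a circle and diagonalize.

\begin{theorem}\label{th:strict}
For every integer $s\ge1$ there is a convex set $C\subseteq\R^{2s+2}$ such that
$$C\in\LL_{0,s}(\R^{2s+2})\quad\text{and}\quad C\notin\LL_{1,s-1}(\R^{2s+2}).$$
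\end{theorem}
\begin{proof}
Let $B$ be the closed unit disc and $\mathbb S$ the unit circle. There are only continuum many continuous maps from $\N^\N$ to a Euclidean space. We can thus list all the analytic convex subsets of $\R^2\times\R^{2s}\times\R^{s-1}$ as $(S^\theta)_{\theta\in\mathbb S}$. For each $\theta$ consider the convex set
$$T^\theta:=\{(u,w):u\in L,\ (\theta,u,w)\in S^\theta\}.$$
Let $\Theta$ be the set of those $\theta\in\mathbb S$ for which $T^\theta$ projects onto the whole of $L$. For $\theta\in\Theta$ let $j(\theta)$ be an index given by Lemma \ref{lem:chain} for $T^\theta$. Define
$$C:=(B\times L)\setminus\bigcup_{\theta\in\Theta}\big(\{\theta\}\times F_{j(\theta)}\big).$$

The set $B\times L$ is convex and $\sigma$-compact, and $\{\theta\}\times F_{j(\theta)}$ is one of its faces. This face is the zero set in $B\times L$ of the function
$$(v,u)\longmapsto1-\la v,\theta\ra+\dist(u,U_{j(\theta)}),$$
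which is nonnegative there. Lemma \ref{lem:remove}, with $\varphi(v,u):=(\dist(u,U_j))_{0\le j\le s-1}$, gives $C\in\LL_{0,s}(\R^{2s+2})$.

Suppose that $C\in\LL_{1,s-1}(\R^{2s+2})$. Then $C$ is the projection of $S\cap H$, where $S$ is analytic and convex and $H=\{a_t>0\text{ for all }t\in I\}$ for certain affine functions $a_t$. Intersecting $S$ with the closed convex set $\{a_t\ge0\text{ for all }t\in I\}$ does not change $S\cap H$, so we may assume that every $a_t$ is nonnegative on $S$. Choose $\theta$ with $S=S^\theta$.

If $\theta\notin\Theta$, then $\{\theta\}\times L\subseteq C$. Hence $T^\theta$ projects onto $L$, which means that $\theta\in\Theta$, a contradiction.

If $\theta\in\Theta$, let $j:=j(\theta)$ and let $(\bar u,\bar w)\in T^\theta$ be the corresponding point of Lemma \ref{lem:chain}. We have $(\theta,\bar u,\bar w)\in S$ and $(\theta,\bar u)\notin C$, so $a_t(\theta,\bar u,\bar w)=0$ for some $t$. By the lemma, $a_t$ vanishes at every point of $S$ lying over $(\theta,e_{2j+1})$. Therefore $(\theta,e_{2j+1})\notin C$. This contradicts the definition of $C$, because $e_{2j+1}\in L\setminus F_j$.\qed
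\end{proof}

We can now state the classification theorem.

\begin{theorem}\label{th:class}
Let $(Z,K)$ and $(Z',K')$ be two pairs as in Section \ref{sec2}, with invariants $(r,\kappa)$ and $(r',\kappa')$. The following statements are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\D(\R^n;Z,K)\subseteq\D(\R^n;Z',K')$ for all $n$.
\item $r\le r'$ and $\kappa\le\kappa'$.
\end{enumerate}
In particular, the two pairs have the same domains in all Euclidean spaces if and only if $(r,\kappa)=(r',\kappa')$.
\end{theorem}
\begin{proof}
$(i)\Rightarrow(ii)$ Corollary \ref{cor:plane} shows that $\kappa\le\kappa'$. Suppose that $r>r'$. Then $r'$ is finite, and we may take the set $C$ of Theorem \ref{th:strict} with $s=r'+1$. By Proposition \ref{prop:suff} it is a domain for $(Z,K)$, and by Theorem \ref{th:finite} it is not a domain for $(Z',K')$.

$(ii)\Rightarrow(i)$ This follows from (\ref{eq:all}), since $\LL_{i,s}$ increases with $i$ and $s$.\qed
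\end{proof}

\begin{remark}
For fixed $n\ge4$ and $i\in\{0,1\}$, the least $s$ from which the families $\LL_{i,s}(\R^n)$ are constant lies between $\lfloor n/2\rfloor-1$ and $n(n+1)/2$. The upper bound comes from Theorem \ref{th:finite} and (\ref{eq:all}). The lower bound comes from Theorem \ref{th:strict}, with $C$ placed in a hyperplane when $n$ is odd. We have not determined the order of growth of this threshold. Nor do our results classify the domains when both $\dim X$ and $r$ are infinite, or when $Z$ is not a separable Banach space.
\end{remark}

The sets of Theorem \ref{th:strict} are not explicit. For $K$-reflexive spaces, the effect of the first unit of codimension can already be seen on a concrete planar set.

\begin{example}
With the notation of Example \ref{ex:cantor}, let $C:=(\epi g)\setminus p(Q)$. For $t\in Q$, the point $p(t)$ is an extreme point of $\epi g$. Lemma \ref{lem:remove}, with $\varphi(x):=\|x\|^2$ and the functions $\|x-p(t)\|^2$, gives $C\in\LL_{0,1}(\R^2)$. So $C$ is the domain of a $K$-e-convex function $f:\R^2\to\mathcal P(\R^2)$ when $K$ is a ray.

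However, $C\notin\LL_{0,0}(\R^2)$. Suppose that $C=S\cap H$, with $S$ $\sigma$-compact and $H$ e-convex. An affine function which is positive on $C$ is nonnegative on $\epi g$. If it vanished at $p(t)$ for some $t\in Q$, its zero set would be the tangent line at $p(t)$, because $g$ is differentiable. This is impossible, since that line contains a point of $p(M)\subset C$. Hence $\epi g\subseteq H$, and $C=S\cap\epi g$ is $\sigma$-compact. Then so is $P\cap p^{-1}(C)=P\setminus Q$, which is false.

By Corollary \ref{cor:scalar}, $C$ is not the domain of any extended real-valued e-convex function, nor of any $K$-e-convex function for a cone $K$ with nonempty interior.
\end{example}

\end{document}
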